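# Classification of the unions of conditional blind random sequences for computable Bayes models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a computable Bayes model on binary sequences, consider the sequences that are blind random for the conditional distribution at some Martin-Löf random (ML-random) parameter. There are two such sets, according to whether tests may use the parameter as an oracle. Takahashi proved that both consist of ML-random sequences for the sample marginal, and that this marginal determines neither set. We find exactly which pairs of sets occur. For every computable marginal, they are the nested pairs of $\Sigma^1_1$ sets that lie between the difference random and the ML-random sequences. In particular, both sets have probability one for the completed marginal, but for the uniform marginal they can differ and can fail to be Borel. For computable and consistent models, we prove that the oracle makes no difference at any ML-random parameter and that the two sets are Borel. These results answer two questions of Takahashi.

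**Highlights**

- The unions of conditional blind random sequences are classified for every computable marginal.
- For each computable marginal, a single model makes both unions equal to the difference random sequences.
- The unions need not be Borel.
- In computable and consistent models, the two variants of blind randomness agree at all ML-random parameters.

## 1. Introduction

A computable Bayes model is a computable joint distribution $P$ of a sample $x$ and a parameter $y$. In this paper both are infinite binary sequences. The conditional distribution $P(\cdot\mid y)$ exists at every ML-random parameter [19], but it need not be computable from $y$. Blind (Hippocratic) tests [3, 12] still make sense for such a distribution, since they have no access to the measure being tested.

Let $\mathrm B(P)$ be the set of sequences that are blind random with respect to (w.r.t.) $P(\cdot\mid y)$ for some ML-random $y$. Let $\mathrm B^*(P)$ be the corresponding set when the tests have oracle $y$. The sample marginal $P_X$ is the mixture of the conditional distributions, so one may expect both sets to equal the set $\mathcal R^{P_X}$ of its ML-random sequences. Vovk and V'yugin [21] established this kind of identity for uniformly computable parametric models with computable priors.

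The main theorem of Takahashi [20, Theorem 2.4] treats arbitrary computable models. It gives
$$\mathrm B^*(P)\subseteq \mathrm B(P)\subseteq\mathcal R^{P_X},\tag{1}$$
with equalities if $P(\cdot\mid y)$ is computable from $y$ for each ML-random $y$. By modifying an example of Bauwens [1], it also shows that neither union is a function of $P_X$. Two questions are left open there:

- Are the unions always measurable [20, Remark 2.5]?
- For consistent models, does blind randomness w.r.t. $P(\cdot\mid y)$ agree with blind randomness with oracle $y$ [20, Remark 3.11]?

The equality in the second question was known for the Bernoulli model [12] and for uniformly computable, effectively orthogonal families [3]. More recently, Huttegger, Walsh and Zaffora Blando [9] extended posterior consistency to Schnorr random parameters. Their assumptions make the conditional distribution computable from the random parameter, so they do not reach these questions.

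We replace (1) with a necessary and sufficient condition. For a computable marginal $\mu$, the pairs $(\mathrm B^*(P),\mathrm B(P))$ are exactly the pairs $(A^*,A)$ of $\Sigma^1_1$ sets with
$$\mathcal D^\mu\subseteq A^*\subseteq A\subseteq\mathcal R^\mu,$$
where $\mathcal D^\mu$ is the set of difference random sequences of Franklin and Ng [7]. The answer to the first question is therefore negative for the Borel $\sigma$-algebra and positive for its completion. We also answer the second question positively.

In the examples of [1, 20], conditioning removes the complement of one effectively closed set, and this turns one difference test into a blind test. To reach $\mathcal D^\mu$, we must do this for all difference tests in one model, at every random parameter. The parameter cannot simply report which effectively closed sets contain the sample, because it would then determine the sample. Our parameter is instead a random tree that contains the sample among many other paths.

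Section 2 states the main theorem. Section 3 proves it, beginning with the necessity of the condition, continuing with the construction of the models, and ending with consistent models. Section 4 discusses the statistical meaning and the limits of the result.

## 2. Main theorem

Let $\Omega$ be the space of infinite binary sequences and $X=Y=\Omega$. We use $x,y,z$ for sequences and $\sigma,\tau,\rho,\xi,\eta$ for finite strings. The empty word is $\lambda$, the prefix relation is $\sqsubseteq$, and $x\restriction s$ is the prefix of $x$ of length $s$. The longest common prefix of $\sigma$ and $\tau$ is $\sigma\wedge\tau$. The cylinder of $\sigma$ is $\Delta(\sigma)$, and we abbreviate $\nu(\Delta(\sigma))$ to $\nu(\sigma)$. We write $L$ for the uniform measure, $\delta_x$ for the point mass at $x$, $I$ for an indicator, and $0'$ for the halting problem.

Let $\nu$ be a probability measure, computable or not. A *test* w.r.t. $\nu$ is a decreasing, uniformly effectively open sequence $(O_n)$ with $\nu(O_n)<2^{-n}$. It *covers* the points of $\bigcap_nO_n$. Let $\mathcal R^\nu$ be the set of points covered by no test, and $\mathcal R^{\nu,y}$ the set of points covered by no test with oracle $y$.

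Suppose that $(O_n)$ is uniformly effectively open and $\nu(O_n)\le c2^{-n}$ for all large $n$. By taking tail unions and shifting the index, we obtain a test that covers every point lying in infinitely many $O_n$. In particular, $\nu\le c\nu'$ implies $\mathcal R^\nu\subseteq\mathcal R^{\nu'}$. Both remarks also hold with an oracle.

Let $P$ be a computable probability measure on $X\times Y$ with marginals $P_X$ and $P_Y$.

**Theorem 2.1 (Takahashi [19]).** *For each $y\in\mathcal R^{P_Y}$, the limits $P(\sigma\mid y):=\lim_sP(\sigma\mid y\restriction s)$ exist and define a probability measure on $X$.*

We always use this version of the conditional distribution, and set
$$\mathrm B(P):=\bigcup_{y\in\mathcal R^{P_Y}}\mathcal R^{P(\cdot\mid y)},\qquad \mathrm B^*(P):=\bigcup_{y\in\mathcal R^{P_Y}}\mathcal R^{P(\cdot\mid y),y}.$$

The model is *consistent* if, for $P$-almost all $(x,y)$, the posterior distribution given $x\restriction s$ converges weakly to $\delta_y$. Equivalently, some Borel map $f\colon X\to Y$ satisfies $P\{(x,y)\mid f(x)=y\}=1$ [20, Theorem 3.4].

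**Definition 2.2 (Franklin and Ng [7], in the form used in [4]).** Let $\mu$ be computable. A *difference test* w.r.t. $\mu$ consists of an effectively closed set $C$ and uniformly effectively open sets $U_n$ with $\mu(C\cap U_n)\le2^{-n}$. It covers the points of $C\cap\bigcap_nU_n$. We write $\mathcal D^\mu$ for the set of sequences covered by no difference test.

**Definition 2.3 (see [17]).** A set $A\subseteq\Omega$ is $\Sigma^1_1$ (effectively analytic) if there is a decidable relation $\Theta$ such that
$$x\in A\iff\exists f\in\mathbb N^{\mathbb N}\ \forall k\ \Theta(x\restriction k,f\restriction k).$$

The $\Sigma^1_1$ sets include the arithmetical sets and are closed under finite unions, finite intersections and projections. Some of them are not Borel.

**Theorem 2.4 (Main theorem).** *Let $\mu$ be a computable probability measure on $\Omega$.*

1. *For $A^*,A\subseteq\Omega$, the following statements are equivalent.*

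   *(i) There is a computable $P$ with $P_X=\mu$, $\mathrm B^*(P)=A^*$ and $\mathrm B(P)=A$.*

   *(ii) $A^*$ and $A$ are $\Sigma^1_1$, and $\mathcal D^\mu\subseteq A^*\subseteq A\subseteq\mathcal R^\mu$.*

2. *For every computable $P$ with $P_X=\mu$, both $\mathrm B^*(P)$ and $\mathrm B(P)$ are measurable for the completion of $\mu$ and have probability one. For some such $P$, both equal $\mathcal D^\mu$.*

3. *There is a computable $P$ with $P_X=L$ for which neither $\mathrm B^*(P)$ nor $\mathrm B(P)$ is Borel. There is also a computable $P$ with $P_X=L$ and $\mathrm B^*(P)\ne\mathrm B(P)$.*

4. *If $P$ is computable and consistent, then*
$$\mathcal R^{P(\cdot\mid y)}=\mathcal R^{P(\cdot\mid y),y}\quad\text{for all }y\in\mathcal R^{P_Y},$$
*and the set $\mathrm B^*(P)=\mathrm B(P)$ is arithmetical, hence Borel.*

5. *The intersection of the sets $\mathrm B(P)$ over all computable and consistent $P$ with $P_X=\mu$ is $\mathcal D^\mu$.*

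The proof is at the end of Section 3.

## 3. Blind randomness and Bayes models

We use (1) and the following standard results. For parts 1–4 see [6, 18]. Part 5 is the relativized cone avoidance basis theorem [10].

**Proposition 3.1.** *Let $\mu$ be a computable probability measure on $\Omega$. In parts 1 and 2, the space may also be a finite power of $\Omega$.*

1. *There is a universal test w.r.t. $\mu$, uniformly in an oracle. If $(E_n)$ is uniformly effectively open and $\sum_n\mu(E_n)<\infty$, then each point of $\mathcal R^\mu$ lies in only finitely many $E_n$ (Solovay's criterion).*
2. *If $\Phi$ is a total computable map, then $\mathcal R^{\mu\circ\Phi^{-1}}=\Phi(\mathcal R^\mu)$.*
3. *Let $m$ be a lower semicomputable semimeasure on the binary tree, for example a computable probability measure. If $x\in\mathcal R^\mu$, then $\sup_s m(x\restriction s)/\mu(x\restriction s)<\infty$.*
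4. *If $x\in\mathcal R^\mu$ and $z\in\mathcal R^{L,x}$, then $(x,z)\in\mathcal R^{\mu\times L}$.*
5. *If $x$ does not compute $0'$, then every nonempty subset of $\Omega$ that is effectively closed with oracle $x$ has a member $y$ such that $(x,y)$ does not compute $0'$.*

From now on, $\mu$ is a fixed computable probability measure on $\Omega$.

### 3.1. Necessary conditions

The first lemma is one direction of the theorem of Franklin and Ng [7]. We give the argument for a general computable measure.

**Lemma 3.2.** *If $x\in\mathcal D^\mu$, then $x\in\mathcal R^\mu$ and $x$ does not compute $0'$.*

*Proof.* The first assertion follows by taking $C=\Omega$.

Let $\alpha\in\mathcal R^L$ be the binary expansion of Chaitin's halting probability. It is computable from $0'$. In the lexicographic order, both $\{\sigma\mid\sigma<\alpha\restriction|\sigma|\}$ and $\{\sigma\mid\sigma\le\alpha\restriction|\sigma|\}$ are recursively enumerable (r.e.).

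Suppose that $\Psi(x)=\alpha$ for an oracle machine $\Psi$. Let $C$ be the set of $x'$ such that $\Psi(x')$ has no prefix $\sigma<\alpha\restriction|\sigma|$. Let $U_n$ be the set of $x'$ such that $\Psi(x')$ has a prefix $\sigma\le\alpha\restriction n$ of length $n$. The function $m(\sigma):=\mu\{x'\mid\sigma\sqsubseteq\Psi(x')\}$ is a lower semicomputable semimeasure. By Proposition 3.1(3),
$$\mu(C\cap U_n)\le m(\alpha\restriction n)\le c2^{-n}.$$
After a shift of the index, this is a difference test that covers $x$. ∎

**Proposition 3.3.** *Assume that $P$ is computable and $P_X=\mu$. Then $\mathrm B^*(P)$ and $\mathrm B(P)$ are $\Sigma^1_1$, and $\mathcal D^\mu\subseteq\mathrm B^*(P)$.*

*Proof.* Let $O$ be effectively open with increasing clopen approximations $O_u$. For $y\in\mathcal R^{P_Y}$ we have $P(O\mid y)=\sup_u\lim_sP(O_u\mid y\restriction s)$. Quantifying over indices of tests, we see that the relation
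$$y\in\mathcal R^{P_Y}\text{ and }x\in\mathcal R^{P(\cdot\mid y)}\tag{2}$$
is arithmetical. So is its version with oracle $y$. Their projections are $\Sigma^1_1$.

Let $x\in\mathcal D^\mu$. By Proposition 3.1(2), some pair $(x,y)$ is in $\mathcal R^P$. Thus the complement of some level of the universal test has a nonempty section at $x$. By Lemma 3.2 and Proposition 3.1(5), we can choose $y$ so that $(x,y)\in\mathcal R^P$ and $(x,y)$ does not compute $0'$. Then $y\in\mathcal R^{P_Y}$.

Suppose that a test $(O_n^y)$ w.r.t. $P(\cdot\mid y)$ with oracle $y$ covers $x$. We use the familiar comparison of entry times with the enumeration of an r.e. set, due to Hirschfeldt and Miller (see [6, 7]).

Let $O^y_{n,s}$ be the clopen part of $O_n^y$ enumerated in $s$ steps. It depends only on $y\restriction s$. For $n\in0'$, let $s(n)$ be the stage at which $n$ enters $0'$. Then
$$x\in O^y_{n,s(n)}\quad\text{for infinitely many }n\in0'.\tag{3}$$
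Otherwise, the stage at which $x$ enters $O_n^y$ would bound $s(n)$ for almost all $n\in0'$, and $(x,y)$ would compute $0'$.

For $n\notin0'$, put $G_n=\emptyset$. For $n\in0'$, let $G_n$ be the union of the sets $O^\tau_{n,s(n)}\times\Delta(\tau)$ such that $|\tau|\ge s(n)$ and
$$P\big(O^\tau_{n,s(n)}\times\Delta(\tau)\big)<2^{-n}P_Y(\tau).$$
The sets $G_n$ are uniformly effectively open. The first factor does not change when $\tau$ is extended, so the minimal such $\tau$ already give the whole union. Hence $P(G_n)\le2^{-n}$.

Since $P(O^y_{n,s(n)}\mid y)<2^{-n}$, every sufficiently long prefix of $y$ qualifies as $\tau$. By (3), the pair $(x,y)$ lies in infinitely many $G_n$, which contradicts Solovay's criterion. ∎

### 3.2. Staged tests and coding

A *staged test* is a computable family of sets $C_s$ and $U_{n,s}$ $(n,s\ge0)$ with the following properties. Each is a union of cylinders of length $s$, the sets $C_s$ decrease with $s$, the sets $U_{n,s}$ increase with $s$, and
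$$\mu(C_s\cap U_{n,s})\le2^{-n}\quad\text{for all }n,s.\tag{4}$$
Then $C=\bigcap_sC_s$ and $U_n=\bigcup_sU_{n,s}$ form a difference test.

**Lemma 3.4.**

1. *There is a computable list $(C_{e,s},U_{e,n,s})$, $e\ge1$, of staged tests that together cover exactly $\Omega\setminus\mathcal D^\mu$. In particular, $\mathcal D^\mu$ is arithmetical and $\mu(\mathcal D^\mu)=1$.*
2. *For a staged test, the set $J_n:=\bigcup_s(C_s\cap U_{n,s})^2\subseteq\Omega^2$ satisfies $(\mu\times\mu)(J_n)\le2^{1-n}$.*

*Proof.* List all pairs of an effectively closed set $C$ and a uniformly effectively open sequence $(O_n)$. Take monotone approximations $C_s$ and $O_{n,s}$ by cylinders of length $s$. Let $U_{n,s}$ be the union of those $O_{n+1,r}$, $r\le s$, for which some inequality $\mu(C_u\cap O_{n+1,r})<2^{-n}$ with $u\le s$ has been verified within $s$ steps. The sets in this union are nested, so (4) holds. If the original pair is a difference test, then $U_n=O_{n+1}$. This proves part 1.

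For $x\in U_n$, let $u(x)$ be the least $s$ with $x\in U_{n,s}$. If $(x,x')\in J_n$ and $u(x')\le u(x)$, then $x'\in C_{u(x)}\cap U_{n,u(x)}$. By (4) and Fubini's theorem, these pairs have measure at most $2^{-n}$. The case $u(x)\le u(x')$ is symmetric. ∎

We need the coding theorem of Kučera [13] and Gács [8] uniformly in an oracle, so we recall its proof.

**Lemma 3.5 (Kučera, Gács).** *There are an oracle machine $\Gamma$ and, for each $x$, a continuous map $\kappa_x\colon\Omega\to\mathcal R^{L,x}$ such that $\Gamma(x,\kappa_x(b))=b$ for all $b\in\Omega$.*

*Proof.* The universal test gives sets $F^x\subseteq\mathcal R^{L,x}$, effectively closed uniformly in $x$, with $L(F^x)\ge1/2$. Put $\ell_0=0$ and $\ell_{k+1}=\ell_k+k+3$. Call a string $\sigma$ of length $\ell_k$ *good* if $L(F^x\mid\sigma)\ge2^{-k-1}$. The empty word is good. A good string of length $\ell_k$ has at least two good extensions of length $\ell_{k+1}$, because $2^{-k-3}+2^{-k-2}<2^{-k-1}$.

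Encode each successive bit of $b$ by passing to the leftmost good extension for 0 and to the rightmost one for 1. The limit $\kappa_x(b)$ lies in the closed set $F^x$. Failure to be good is r.e. in $x$. To decode a bit, wait until all competing extensions on one side are found not to be good. ∎

**Lemma 3.6.** *Let $A$ be $\Sigma^1_1$. There is a computable family of clopen sets $V_{n,s}\subseteq\Omega^2$, increasing in $s$ and determined by the first $s$ bits of both coordinates, with the following properties, where $V_n:=\bigcup_sV_{n,s}$.*

1. *If $(x,z)\in V_n$ for infinitely many $n$, then $x\in A$.*
2. *For all $x\in A$, $i\ge1$ and $g\in\mathbb N^{\mathbb N}$, there is $z\in\mathcal R^{L,x}$ beginning with $0^{i-1}1$ such that $(x,z)\in V_n\setminus V_{n,g(n)}$ for all $n$.*

*Proof.* Take $\Theta$ as in Definition 2.3. Encode a pair of functions $(f,g)$ by the sequence $0^{f(0)}10^{g(0)}10^{f(1)}10^{g(1)}1\cdots$. Put $(x,z)$ in $V_{n,s}$ when the following three conditions hold:

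- $z=0^{i-1}1z'$ for some $1\le i\le s$;
- within $s$ steps, and using only bits contained in $x\restriction s$ and $z\restriction s$, the computation $\Gamma(x,z')$ outputs the code of values $f(0),g(0),\dots,f(n),g(n)$;
- $s>g(n)$, and $\Theta(x\restriction k,f\restriction k)$ holds for all $k\le n$.

Under the hypothesis of part 1, the decoded function $f$ is total and witnesses $x\in A$. For part 2, choose a witness $f$, let $b$ be the code of $(f,g)$, and take $z=0^{i-1}1\kappa_x(b)$. ∎

### 3.3. A model whose parameter is a random tree

**Theorem 3.7.** *Let $A$ be $\Sigma^1_1$ with $\mathcal D^\mu\subseteq A\subseteq\mathcal R^\mu$. There is a computable $P$ with $P_X=\mu$, $\mathrm B^*(P)=\mathcal D^\mu$ and $\mathrm B(P)=A$.*

We construct the model and prove four lemmas before proving the theorem.

The probabilistic tools are classical. We use percolation on a tree and its second moment [14], together with the size-biased law in which one path is forced to survive [11, 15]. ML-random percolation trees were studied in [5, 16]. The work here lies in choosing the survival probabilities so that they handle all difference tests at once.

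**The tests.** Take the list of Lemma 3.4 and the sets $V_{n,s}$ for $A$. For each $z\in\Omega$, add a staged test with index 0 as follows. If $z\restriction s$ contains no 1, put $C_{0,s}=\Omega$ and $U_{0,n,s}=\emptyset$. If $0^{i-1}1\sqsubseteq z\restriction s$, put
$$C_{0,s}=C_{i,s},\qquad U_{0,n,s}=\{x\in U_{i,n,s}\mid(x,z)\in V_{n,s}\}.$$
From here on, we suppress the dependence on $z$.

Let $e\ge0$ and $|\sigma|=s\ge1$. Call $\sigma$ an *$e$-exit* if $\Delta(\sigma)\subseteq C_{e,s-1}\setminus C_{e,s}$.

Define *$e$-marks* recursively. The empty word is an $e$-mark. The string $\sigma$ is an $e$-mark if
$$\Delta(\sigma)\subseteq C_{e,s}\cap U_{e,8t,s},$$
where $t$ is the length of the longest $e$-mark that is a proper prefix of $\sigma$.

We say that a sequence *has* the exits and marks that occur among its prefixes. The definitions and Lemma 3.6(1) give the following facts.

- (a) A sequence has at most one $e$-exit for each $e$.
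- (b) A sequence covered by test $e$ has infinitely many $e$-marks.
- (c) A sequence with infinitely many 0-marks belongs to $A$.
- (d) For $e\ge1$, the set of $e$-marks is decidable and does not depend on $z$.

Let $K_e$ consist of all $i$-exits with $i\le e$ and all $i$-marks with $i<e$. Thus $K_0\subseteq K_1\subseteq\cdots$. For $0\le e\le t$, let $H_{e,t}$ be the set of $\sqsubseteq$-minimal elements of
$$\{\tau\in K_e\mid|\tau|>t\}.$$
Each $H_{e,t}$ is prefix-free.

**The weights.** Put $\epsilon_t=2^{-6t-1}/(t+1)$. Then
$$\sum_{t\ge r}\sum_{e\le t}\epsilon_t\le64^{-r}\quad(r\ge0).\tag{5}$$
Compute rationals $a(\tau)$ with $\mu(\tau)+4^{-|\tau|}\le a(\tau)\le\mu(\tau)+2\cdot4^{-|\tau|}$. For every prefix-free $H$,
$$\sum_{\tau\in H}\frac{\mu(\tau)^2}{a(\tau)}\le1,\qquad\sum_{\tau\in H}a(\tau)\le3.\tag{6}$$
Define
$$h(\sigma):=1+\sum_{t\ge0}\ \sum_{e\le t}\ \sum_{\tau\in H_{e,t},\ \tau\sqsubseteq\sigma}\frac{\epsilon_t}{a(\tau)}.\tag{7}$$
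Only $t<|\sigma|$ contributes. Hence $h(\sigma)$ is a rational number that can be computed from $\sigma$ and $z\restriction|\sigma|$. The function $h$ is nondecreasing along paths and $h(\lambda)=1$. By (5), $h(\sigma)\le2\cdot4^{|\sigma|}$.

**The model.** Read a parameter $y\in\Omega$ as a concatenation of blocks numbered $1,2,\dots$. Block $s$ consists of the $s$-th bit of a sequence $z$ and one bit $\omega(\sigma)$ for each string $\sigma$ of length $s$. Let $y[s]$ be the string formed by the first $s$ blocks. Let $T$ be the tree of strings all of whose nonempty prefixes $\tau$ satisfy $\omega(\tau)=1$.

Define a reference measure $Q$ on $Y$. The sequence $z$ has law $L$. Given $z$, the bits $\omega(\sigma)$ are independent, and $\omega(\sigma)=1$ with probability
$$q(\sigma):=h(\sigma^-)/h(\sigma)\in(0,1],$$
where $\sigma^-$ is $\sigma$ without its last bit. Write $\mathbb E$ for expectation under $Q$. By telescoping, for any strings $\sigma$ and $\sigma'$,
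$$Q(\sigma\in T\mid z)=\frac1{h(\sigma)},\qquad \mathbb E\big[h(\sigma)h(\sigma')I(\sigma,\sigma'\in T)\mid z\big]=h(\sigma\wedge\sigma').\tag{8}$$

To generate $(x,y)$ under $P$, draw $x$ from $\mu$ and a parameter from $Q$ independently. Then reset $\omega(\sigma)$ to 1 for every nonempty prefix $\sigma$ of $x$. The first $s$ blocks involve only $x\restriction s$ and finitely many computable rationals. So $Q$ and $P$ are computable, and $P_X=\mu$.

Put
$$M_s(x):=h(x\restriction s)\,I(x\restriction s\in T),\qquad\nu_s(E):=\int_EM_s(x)\,d\mu(x).$$
These quantities depend on the parameter only through $y[s]$. Given $x$, the law of $y[s]$ under $P$ has density $M_s(x)$ w.r.t. $Q$. Therefore, if $E$ is Borel and $F\subseteq Y$ is determined by the first $s$ blocks, then
$$P(E\times F)=\int_F\nu_s(E)\,dQ.\tag{9}$$

**Lemma 3.8.** *Let $y\in\mathcal R^{P_Y}$. Then $y\in\mathcal R^Q$, each set $T\cap H_{e,t}$ is finite, and there is $c\ge1$ such that*
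$$c^{-1}\nu_s\le P(\cdot\mid y[s])\le c\,\nu_s\quad\text{for all }s.\tag{10}$$

*Proof.* Put $Z_s=\nu_s(\Omega)$. By (5)–(8),
$$\mathbb E[Z_s^2\mid z]=\iint h\big((x\restriction s)\wedge(x'\restriction s)\big)\,d\mu(x)\,d\mu(x')\le1+\sum_t\sum_{e\le t}\epsilon_t\sum_{\tau\in H_{e,t}}\frac{\mu(\tau)^2}{a(\tau)}\le2.$$
By (9) and the Cauchy–Schwarz inequality, $P_Y(F)\le\sqrt{2Q(F)}$ for clopen $F$, and hence for open $F$. Thus a subsequence of any test w.r.t. $Q$ is a test w.r.t. $P_Y$, and $y\in\mathcal R^Q$.

Apply Proposition 3.1(3) to both measures. It shows that $Z_s=P_Y(y[s])/Q(y[s])$ is bounded above and bounded away from zero. Since $P(\cdot\mid y[s])=\nu_s/Z_s$, we obtain (10).

For $\tau\in H_{e,t}$ we have $h(\tau)\ge\epsilon_t/a(\tau)$. By (6) and (8),
$$\sum_\tau Q(\tau\in T\cap H_{e,t})=\mathbb E\sum_{\tau\in H_{e,t}}\frac1{h(\tau)}\le\frac3{\epsilon_t}.$$
The events on the left are uniformly clopen. By Solovay's criterion, $T\cap H_{e,t}$ is finite. ∎

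Fix $e\ge0$. For an $e$-mark $\rho$ of length $r$ and for $s\ge r$, put
$$W_{\rho,s}:=\{x\in\Delta(\rho)\cap C_{e,s}\cap U_{e,8r,s}\mid x\restriction j\notin K_e\text{ for all }r<j\le s\}.$$

**Lemma 3.9.** *Let $y\in\mathcal R^Q$ and $e\ge0$. For all but finitely many $e$-marks $\rho$,*
$$\nu_s(W_{\rho,s})\le4^{-|\rho|}\quad\text{for all }s\ge|\rho|.$$

*Proof.* Condition on $z$, and fix an $e$-mark $\rho$ of length $r$. For $x\in\Delta(\rho)$, define
$$\theta(x):=\sup\{s\ge r\mid x\restriction j\notin K_e\text{ for all }r<j\le s\},\qquad\bar M_s(x):=M_{\min(s,\theta(x))}(x).$$
Note that $\theta$ does not depend on $\omega$. Let
$$J:=\Delta(\rho)^2\cap\bigcup_u(C_{e,u}\cap U_{e,8r,u})^2,\qquad N_s:=\iint_J\bar M_s(x)\bar M_s(x')\,d\mu(x)\,d\mu(x')\quad(s\ge r).$$
We have $W_{\rho,s}\times W_{\rho,s}\subseteq J$, and $\bar M_s=M_s$ on $W_{\rho,s}$. Hence $\nu_s(W_{\rho,s})^2\le N_s$.

From step $s$ to step $s+1$, the value $\bar M_s(x)$ is multiplied either by 1 or by $\omega(\sigma)/q(\sigma)$, where $\sigma=x\restriction(s+1)$. These factors are independent of the earlier levels. The product of the factors for $x$ and $x'$ has mean $1/q(\sigma)\ge1$ if both use the same string $\sigma$, and mean 1 otherwise. So $(N_s)$ is a nonnegative submartingale.

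By (8), $\mathbb E[\bar M_s(x)\bar M_s(x')\mid z]=h(\eta)$, where $\eta$ is the longest common prefix of $x\restriction\min(s,\theta(x))$ and $x'\restriction\min(s,\theta(x'))$. The string $\eta$ extends $\rho$, and none of its prefixes of length greater than $r$ belongs to $K_e$.

Consider a term of (7) that occurs in $h(\eta)-h(\rho)$. It comes from some $\tau\in H_{i,t}$ with $\rho\sqsubseteq\tau\sqsubseteq\eta$ and $\tau\ne\rho$. Since $\tau\in K_i\setminus K_e$, we have $i>e$. The $e$-mark $\rho$ therefore belongs to $K_i$. The minimality of $\tau$ now forces $t\ge r$. Thus
$$h(\eta)\le h(\rho)+\sum_{t\ge r}\sum_{i\le t}\sum_{\tau\in H_{i,t}}\frac{\epsilon_t}{a(\tau)}\,I\big(x,x'\in\Delta(\tau)\big).$$
Integrate over $J$ and use Lemma 3.4(2), (5) and (6):
$$\mathbb E[N_s\mid z]\le2\cdot4^r\cdot2^{1-8r}+64^{-r}=5\cdot64^{-r}.$$
Doob's maximal inequality gives
$$Q\Big(\sup_{s\ge r}\nu_s(W_{\rho,s})>4^{-r}\ \Big|\ z\Big)\le16^r\cdot5\cdot64^{-r}=5\cdot4^{-r}.$$

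Now let $\rho$ be any string. Let $F_\rho$ be the set of parameters for which $\rho$ is an $e$-mark and $\nu_s(W_{\rho,s})>4^{-|\rho|}$ for some $s\ge|\rho|$. These sets are uniformly effectively open. Integrating over $z$, we obtain
$$\sum_\rho Q(F_\rho)\le5\sum_r2^r4^{-r}<\infty.$$
Solovay's criterion completes the proof. ∎

In the next lemma, the pair $(x,y)$ is not assumed to be random.

**Lemma 3.10.** *Let $y\in\mathcal R^{P_Y}$ and $x\notin\mathcal D^\mu$. Then $x\notin\mathcal R^{P(\cdot\mid y),y}$. If also $x\notin A$, then $x\notin\mathcal R^{P(\cdot\mid y)}$.*

*Proof.* By (b), there is a least $e\ge0$ such that $x$ has infinitely many $e$-marks. By (a) and the minimality of $e$, only finitely many prefixes of $x$ belong to $K_e$. Choose $t\ge e$ that bounds their lengths.

Choose a nonempty prefix $\xi$ of $x$ with $|\xi|\ge t$. Take it longer than every member of the finite set $T\cap H_{e,t}$, and longer than every exceptional mark in Lemma 3.9. Then
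$$\text{no extension of }\xi\text{ in }T\text{ has a prefix in }K_e\text{ of length greater than }t.\tag{11}$$
Indeed, the shortest such prefix would belong to $T\cap H_{e,t}$. It would be shorter than $\xi$, and hence a prefix of $x$, contrary to the choice of $t$.

Let $\rho\sqsupseteq\xi$ be any $e$-mark, let $r=|\rho|$, and let $s\ge r$. Suppose that $x'\in\Delta(\rho)\cap U_{e,8r,s}$ and $x'\restriction s\in T$. By (11), $x'\restriction j\notin K_e$ for $r<j\le s$. In particular, none of these prefixes is an $e$-exit. Since $\Delta(\rho)\subseteq C_{e,r}$, we have $x'\in C_{e,s}$, and so $x'\in W_{\rho,s}$.

Consequently, for $s\ge\max(r,u)$,
$$P\big(\Delta(\rho)\cap U_{e,8r,u}\mid y[s]\big)\le c\,\nu_s(W_{\rho,s})\le c\,4^{-r}.$$
Letting $s\to\infty$ and then $u\to\infty$ gives $P(\Delta(\rho)\cap U_{e,8r}\mid y)\le c4^{-r}$.

Define
$$O_n:=\bigcup\{\Delta(\rho)\cap U_{e,8|\rho|}\mid\rho\text{ is an }e\text{-mark},\ \xi\sqsubseteq\rho,\ |\rho|\ge n\}.$$
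Then $P(O_n\mid y)\le c\sum_{r\ge n}2^r4^{-r}=2c\,2^{-n}$. Every $e$-mark $\rho$ of $x$ is followed by another one, so $x\in U_{e,8|\rho|}$. Thus $x\in O_n$ for all $n$.

The index $e$ and the string $\xi$ are finite data. Hence $(O_n)$ is uniformly effectively open with oracle $z$, which $y$ computes. This proves the first assertion. If $x\notin A$, then $e\ge1$ by (c), and by (d) no oracle is needed. ∎

**Lemma 3.11.** $A\setminus\mathcal D^\mu\subseteq\mathrm B(P)$.

*Proof.* Let $x\in A$ be covered by test $i\ge1$. There are only countably many total functions computable from $x$, so some $g\in\mathbb N^{\mathbb N}$ eventually dominates each of them. Take $z$ from Lemma 3.6(2) for $x$, $i$ and $g$.

Since $x\in\mathcal R^\mu$, we have $(x,z)\in\mathcal R^{\mu\times L}$. Under $P$, the pair consisting of the sample and the $z$-component has law $\mu\times L$. By Proposition 3.1(2), there is a parameter $y$ with this component $z$ such that $(x,y)\in\mathcal R^P$. Then $y\in\mathcal R^{P_Y}$. All prefixes of $x$ belong to $T$, because the contrary event is effectively open and $P$-null.

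Test 0 covers $x$. Let $t_0<t_1<\cdots$ be the lengths of the 0-marks of $x$, and put $\tau_k=x\restriction t_{k+1}$. Since $(x,z)\in V_{8t_k,t_{k+1}}$, the choice of $z$ gives
$$t_{k+1}>g(8t_k).\tag{12}$$

The set $K_1$ consists of the 0-marks, the 0-exits and the 1-exits. By (a), $\tau_k\in H_{1,t_k}$ for all large $k$. Moreover, $\mu(x\restriction s)\ge4^{-s}$ for all large $s$. This follows from Solovay's criterion, since the cylinders of length $s$ that violate the inequality have total measure at most $2^{-s}$. Hence, for all large $k$, we have $a(\tau_k)\le3\mu(\tau_k)$ and
$$h(\tau_k)\mu(\tau_k)\ge\epsilon_{t_k}/3.\tag{13}$$

Next we show that not too much of this mass is lost at later levels. For $t\ge1$, let $F_{t,\tau}$ be the set of parameters for which $\tau\in T\cap H_{1,t}$ and
$$\nu_s(\tau)<2^{-t}h(\tau)\mu(\tau)\quad\text{for some }s\ge|\tau|.$$
These sets are uniformly effectively open. Split $F_{t,\tau}$ according to the least such $s$, and apply (9) and then (8):
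$$P(\Delta(\tau)\times F_{t,\tau})\le2^{-t}\mu(\tau)\,\mathbb E\big[h(\tau)I(\tau\in T\cap H_{1,t})\big]=2^{-t}\mu(\tau)\,Q(\tau\in H_{1,t}).$$
Since $H_{1,t}$ is prefix-free for every $z$, the set $\bigcup_\tau\Delta(\tau)\times F_{t,\tau}$ has $P$-measure at most $2^{-t}$. It contains $(x,y)$ for only finitely many $t$. Together with (10) and (13), this gives, for all large $k$,
$$P(\tau_k\mid y)\ge\frac{2^{-t_k}\epsilon_{t_k}}{3c}=\frac{2^{-7t_k}}{6c(t_k+1)}>2^{-8t_k}.\tag{14}$$

Suppose that a test $(O_n)$ w.r.t. $P(\cdot\mid y)$, without oracle, covers $x$. Then $x$ computes a total function $f$ with $\Delta(x\restriction f(n))\subseteq O_n$ for all $n$. By (12), $t_{k+1}>f(8t_k)$ for all large $k$. Thus $\Delta(\tau_k)\subseteq O_{8t_k}$, which contradicts (14). ∎

*Proof of Theorem 3.7.* Proposition 3.3 gives $\mathcal D^\mu\subseteq\mathrm B^*(P)\subseteq\mathrm B(P)$. Lemma 3.10 gives $\mathrm B^*(P)\subseteq\mathcal D^\mu$ and $\mathrm B(P)\subseteq A$. Lemma 3.11 puts the remaining points of $A$ in $\mathrm B(P)$. ∎

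### 3.4. Enlarging both unions

**Proposition 3.12.** *Assume that $P$ is computable, $P_X=\mu$, and $A^*\subseteq\mathcal R^\mu$ is $\Sigma^1_1$. There is a computable $\hat P$ with $\hat P_X=\mu$ such that*
$$\mathrm B^*(\hat P)=\mathrm B^*(P)\cup A^*,\qquad\mathrm B(\hat P)=\mathrm B(P)\cup A^*.$$

*Proof.* Take the sets $V_{n,s}$ of Lemma 3.6 for $A^*$. From a pair $(x,z)$, compute two-bit words $v_1,v_2,\dots$ using a counter $k$ that starts at 0. At step $s$, if $(x,z)\in V_{k,s}$, put $v_s=1x_{k+1}$ and increase $k$ by one. Otherwise put $v_s=00$. Thus each increase of the counter discloses the next bit of $x$.

Let $P'$ be the image of $P\times L$ under the total computable map
$$(x,y,z)\mapsto(x,y'),\qquad y'=y_1v_1y_2v_2\cdots.$$
Then $P'$ is computable and $P'_X=\mu$.

Let $y'\in\mathcal R^{P'_Y}$. By Proposition 3.1(2), it comes from a triple $(x,y,z)\in\mathcal R^{P\times L}$, and $y\in\mathcal R^{P_Y}$. There are two cases.

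If the counter is unbounded, then $x\in A^*$ and $P'(\cdot\mid y')=\delta_x$. The set of random sequences for this measure is $\{x\}$, with or without an oracle.

If the counter is bounded, then the sequence $v_1v_2\cdots$ is computable. Interleaving this fixed sequence with a sample from $P_Y$ defines a computable measure. By Proposition 3.1(3), there is $c$ with $P_Y(y\restriction s)\le cP'_Y(y'\restriction3s)$ for all $s$. Also
$$P'\big(\Delta(\sigma)\times\Delta(y'\restriction3s)\big)\le P\big(\Delta(\sigma)\times\Delta(y\restriction s)\big).$$
Dividing and passing to the limit gives $P'(\cdot\mid y')\le cP(\cdot\mid y)$. Since $y'$ computes $y$, it follows that
$$\mathcal R^{P'(\cdot\mid y')}\subseteq\mathcal R^{P(\cdot\mid y)},\qquad\mathcal R^{P'(\cdot\mid y'),y'}\subseteq\mathcal R^{P(\cdot\mid y),y}.$$

The two cases show that $\mathrm B(P')\subseteq\mathrm B(P)\cup A^*$ and $\mathrm B^*(P')\subseteq\mathrm B^*(P)\cup A^*$.

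Conversely, let $x\in A^*$. Choose $z\in\mathcal R^{L,x}$ with $(x,z)\in\bigcap_nV_n$. By Proposition 3.1(4) and (2), some $y$ makes $(x,y,z)$ random w.r.t. $P\times L$. The resulting $y'$ is random and its counter is unbounded. Hence $x\in\mathrm B^*(P')\subseteq\mathrm B(P')$.

Finally, let $\hat P$ choose between $P$ and $P'$ with a fair coin, and record the choice as the first bit of the parameter. Its random parameters are the sequences $0y$ with $y\in\mathcal R^{P_Y}$ and $1y'$ with $y'\in\mathcal R^{P'_Y}$. The corresponding conditional distributions are $P(\cdot\mid y)$ and $P'(\cdot\mid y')$. So each union for $\hat P$ is the union of the corresponding sets for $P$ and $P'$. ∎

### 3.5. Consistent models

Kjos-Hanssen [12] removed the oracle for the Bernoulli model by replacing it with an estimate computed from the sample. We follow that idea. To control the error at an individual parameter, we use the heavy interval argument from [2, proof of Theorem 2], which needs no computability of the conditional distribution.

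**Theorem 3.13.** *Assume that $P$ is computable and consistent. Then $\mathcal R^{P(\cdot\mid y)}=\mathcal R^{P(\cdot\mid y),y}$ for all $y\in\mathcal R^{P_Y}$, and $\mathrm B(P)$ is arithmetical.*

*Proof.* The parameter is almost surely a Borel function of the sample, and Borel sets can be approximated in measure by clopen sets. So for $n\ge0$ and $k\ge1$ there is a clopen set $G_{n,k}$ with
$$P\{(x,y)\mid I(x\in G_{n,k})\ne y_k\}<4^{-n}2^{-k}.$$
Since $P$ is computable, such a set can be found by search.

Let $\Phi_n(x)$ be the sequence whose $k$-th bit is $I(x\in G_{n,k})$. The maps $\Phi_n$ are total and uniformly computable. The sets $E_n:=\{(x,y)\mid\Phi_n(x)\ne y\}$ are uniformly effectively open, and $P(E_n)\le4^{-n}$.

Let $F_n$ be the union of the cylinders $\Delta(\tau)$ with
$$P\big(E_n\cap(\Omega\times\Delta(\tau))\big)>2^{-n}P_Y(\tau).$$
The sets $F_n$ are uniformly effectively open. Summing over the minimal such $\tau$ gives $P_Y(F_n)\le2^{-n}$.

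Fix $y\in\mathcal R^{P_Y}$. For all large $n$ we have $y\notin F_n$. For such $n$, let $G$ be a clopen subset of $\{x'\mid\Phi_n(x')\ne y\}$. By compactness, $G\times\Delta(y\restriction s)\subseteq E_n$ for large $s$, and so $P(G\mid y)\le2^{-n}$. Therefore
$$P\big(\{x'\mid\Phi_n(x')\ne y\}\mid y\big)\le2^{-n}\quad\text{for all large }n.\tag{15}$$

Let $x\in\mathcal R^{P(\cdot\mid y)}$. For computable and consistent $P$, this implies $(x,y)\in\mathcal R^P$ [20, Theorem 3.8]. By Solovay's criterion,
$$\Phi_n(x)=y\quad\text{for all large }n.\tag{16}$$

Suppose that a test $(O_n^y)$ w.r.t. $P(\cdot\mid y)$ with oracle $y$ covers $x$. Run the machine that enumerates it with the estimate as its oracle, and put
$$O'_n:=\{x'\mid x'\in O_n^{\Phi_n(x')}\}.$$
These sets are uniformly effectively open without an oracle, and
$$O_n'\subseteq O_n^y\cup\{x'\mid\Phi_n(x')\ne y\}.$$
For all large $n$, (15) gives $P(O_n'\mid y)\le2^{1-n}$, and (16) gives $x\in O'_n$. This contradicts $x\in\mathcal R^{P(\cdot\mid y)}$. Thus $\mathcal R^{P(\cdot\mid y)}\subseteq\mathcal R^{P(\cdot\mid y),y}$, and the reverse inclusion holds by definition.

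By (16), $x\in\mathrm B(P)$ if and only if (2) holds with $y=\Phi_n(x)$ for some $n$. This condition is arithmetical. ∎

**Proof of Theorem 2.4.**

*Part 1.* The implication (i) ⇒ (ii) follows from (1) and Proposition 3.3. For (ii) ⇒ (i), apply Theorem 3.7 to $A$, and then apply Proposition 3.12 to $A^*$. The resulting unions are $\mathcal D^\mu\cup A^*=A^*$ and $A\cup A^*=A$.

*Part 2.* Both unions contain the Borel set $\mathcal D^\mu$, which has probability one. Since $\mathcal D^\mu$ is arithmetical, part 1 applies with $A^*=A=\mathcal D^\mu$.

*Part 3.* Let $E\subseteq\Omega$ be $\Sigma^1_1$ and not Borel. Write $0'\oplus b$ for the interleaving of the characteristic sequence of $0'$ with $b$. Using Lemma 3.5 with the all-zero oracle $0^\infty$, define $\varphi(b):=\kappa_{0^\infty}(0'\oplus b)$. This map is continuous. Its values are ML-random and compute $0'$, so they lie in $\mathcal R^L\setminus\mathcal D^L$ by Lemma 3.2. The set
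$$A:=\mathcal D^L\cup\{x\in\mathcal R^L\mid\Gamma(0^\infty,x)=0'\oplus b\text{ for some }b\in E\}$$
is $\Sigma^1_1$, and $\varphi^{-1}(A)=E$. Hence $A$ is not Borel, and the first assertion follows from part 1 with $A^*=A$. For the second assertion, take $A^*=\mathcal D^L$ and $A=\mathcal R^L$.

*Part 4* is Theorem 3.13.

*Part 5.* By part 1, the intersection lies between $\mathcal D^\mu$ and $\mathcal R^\mu$. Let $x\in\mathcal R^\mu$ be covered by a staged test $(C_s,U_{n,s})$. Then $\mu(C)>0$, since an effectively closed null set contains no ML-random point.

We use the pattern of the example in [20, Theorem 3.10]. Let $f(x')$ be the sequence whose $s$-th bit is $I(x'\in C_s)$, and let $P$ be the law of $(x',f(x'))$ under $\mu$. This model is computable and consistent. We have $P(\cdot\mid1^\infty)=\mu(\cdot\mid C)$, so $P(U_n\mid1^\infty)\le2^{-n}/\mu(C)$ and $x\notin\mathcal R^{P(\cdot\mid1^\infty)}$. Any other random parameter $y$ has $y_s=0$ for some $s$. Then the clopen set $C_s$ contains $x$ and $P(C_s\mid y)=0$. Thus $x\notin\mathrm B(P)$. ∎

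## 4. Discussions

### 4.1. Blind randomness as a Bayesian notion

Takahashi [20] requires of a notion of conditional randomness that every sequence random for the marginal be conditionally random at some random parameter. Theorem 2.4 gives the exact extent to which blind randomness meets this requirement. For a computable marginal, difference random sequences meet it in every computable model, even when the parameter is an oracle. All other ML-random sequences fail it together in a single model. Between these extremes, the only restrictions are the inclusion $\mathrm B^*(P)\subseteq\mathrm B(P)$ and $\Sigma^1_1$ definability.

### 4.2. The role of consistency

Part 1 of Theorem 2.4 concerns all computable models. It does not carry over to consistent ones, since part 4 forces their two unions to be equal and arithmetical. In particular, the models in part 3 are necessarily inconsistent. Part 5 shows that $\mathcal D^\mu$ is still the best lower bound that depends only on the marginal. We have not determined which arithmetical sets occur as $\mathrm B(P)$ for a computable and consistent model.
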